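\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Existence of Optimal Mechanisms for I.I.D.\ Goods: How Many Goods Does It Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hart and Nisan proved that a revenue-maximizing mechanism for one buyer exists when the valuation has finite expectation. We drop this assumption for i.i.d.\ goods whose one-good revenue is finite. For an additive buyer and randomized mechanisms, an optimal mechanism exists exactly when the number of goods reaches a finite threshold, which depends on the distribution. We bound the threshold in terms of the tail, and construct examples that meet the bound and make the threshold arbitrarily large. If the buyer can use at most $d_k$ of the $k$ goods, existence for all large $k$ is guaranteed if and only if $\liminf d_k/k>0$. With unit demand, a single distribution has no optimal mechanism for any $k\ge2$.
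\end{abstract}

\section{Introduction}

A seller offers $k$ goods to one buyer, whose values are drawn from a known distribution. Hart and Nisan \cite{HN26} prove that the supremum of the seller's expected revenue is attained whenever the values have finite expectation. They also show what can go wrong otherwise. If there is one good, with value $Z$ such that
\begin{equation}\label{eq:Z}
\Prob[Z\ge t]=\frac{1}{1+t}\qquad(t\ge0),
\end{equation}
then the price $p$ earns $p/(1+p)$. The seller always wants a higher price, and no mechanism is optimal.

Does this obstruction survive when there are several goods? It turns out that two independent copies of $Z$, sold to an additive buyer, \emph{do} have an optimal mechanism. In fact, every distribution with finite one-good revenue has one once there are enough copies. Our main example shows that no fixed number of copies is enough for all distributions, and it identifies exactly how many are needed. A second example shows that for a unit-demand buyer no number of copies need help.

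As far as we know, \cite{HN26} is the most general existence theorem for this problem. The duality theory of \cite{DDT17} gives existence for bounded valuations with smooth densities. With infinite expectation, existence is known in cases that have been solved explicitly, such as two i.i.d.\ equal-revenue goods, for which bundling is optimal \cite{HN17}. The work on independent goods with unbounded values is mostly about approximation. There, \cite{BGN17} simplifies the expensive part of a menu, and \cite{KMS19} and \cite{LSX26} record the largest probability with which each good is offered cheaply, and sell the remaining probability through expensive single-good offers.

We borrow this last idea and combine it with the compactness result of \cite{HN26}. The outcome is an exact formula: the optimal revenue is always attained if the seller may also sell the unused probability of each good ``at an infinite price.'' Existence then depends on whether any probability is left unused. Our examples require upper bounds that hold for all mechanisms. For these we build on the decomposition by the most valuable good in \cite{HN17,HR17}.

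As in \cite{HN26}, a compact set $\Gamma$ lists the feasible allocations. An \emph{additive} buyer corresponds to $\Gamma=[0,1]^k$, or to $\{0,1\}^k$ if mechanisms must be deterministic. A buyer who can use at most $d$ goods corresponds to
\[
\Gamma_{k,d}:=\Big\{g\in[0,1]^k:\sum\nolimits_i g_i\le d\Big\}.
\]
Mechanisms may be randomized unless we say otherwise. For a good whose value $X_1$ has distribution $F$, put
\[
r(t):=t\,\Prob[X_1\ge t],\qquad \rho:=\sup_{t\ge0}r(t),\qquad c:=\limsup_{t\to\infty}r(t).
\]
Thus $\rho$ is the one-good revenue \cite{Mye81}, and $c$ is what arbitrarily high prices can earn. An \emph{optimal price} is a $t$ with $r(t)=\rho$. Table \ref{tab} summarizes the results for i.i.d.\ goods.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{|l|X|}
\hline
\textbf{Buyer} & \textbf{Existence of an optimal mechanism}\\ \hline
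Additive & Exactly for $k\ge k_0(F)$; any positive integer can be $k_0(F)$\\ \hline
Demand $d_k$, $\liminf d_k/k>0$ & For all large $k$\\ \hline
Demand $d_k$, $\liminf d_k/k=0$ & May fail for infinitely many $k$\\ \hline
Unit demand & May fail for every $k\ge2$\\ \hline
\end{tabularx}
\caption{$k$ i.i.d.\ goods with finite one-good revenue, and randomized mechanisms.}\label{tab}
\end{table}

We start with the main example. For $\kappa=0$ it is \eqref{eq:Z}.

\begin{theorem}\label{th:example}
Let $\kappa\ge0$, and let the buyer be additive, with $k$ i.i.d.\ values whose distribution $F_\kappa$ is given by\footnote{The remaining mass, $2\kappa/(1+2\kappa)$, is at $0$.}
\[
\Prob[X_i>t]=\frac{1}{1+t+\kappa\,(2+\ln(1+t))}\qquad(t\ge0).
\]
The optimal revenue is finite, and it is attained if and only if $k>\kappa+1$.
\end{theorem}

Every distribution has a threshold of this kind, and $F_\kappa$ is the worst case for its tail. When $c>0$, we measure how slowly $r(t)$ approaches $c$ by
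\[
\kappa(F):=\limsup_{t\to\infty}\frac{t\,(c-r(t))}{c^2\ln t}.
\]
This does not depend on the unit of money, and $\kappa(F_\kappa)=\kappa$.

\begin{theorem}\label{th:iid}
Let the buyer be additive, and let the goods be i.i.d.\ with a distribution $F$ that has finite one-good revenue.
\begin{enumerate}
\item[(i)] There is a finite $k_0(F)$ such that an optimal mechanism for $k$ goods exists if and only if $k\ge k_0(F)$. For $k<k_0(F)$ the optimal revenue is $k\rho$, which separate selling approaches.
\item[(ii)] If $F$ has an optimal price then $k_0(F)=1$. If it has none and $\kappa(F)<\infty$, then $k_0(F)\le\lfloor\kappa(F)\rfloor+2$.
\item[(iii)] If $F$ is regular\footnote{That is, $F$ has a positive density $f$ on an interval that carries all the mass, and the virtual value $t-(1-F(t))/f(t)$ is nondecreasing there.} then $k_0(F)\le2$.
\end{enumerate}
\end{theorem}

By Theorem \ref{th:example}, the bound in (ii) is attained for every finite value of $\kappa(F)$. The first sentence of (ii) does not need identical distributions:

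\begin{theorem}\label{th:indep}
Let the buyer be additive and the goods independent. If each good has finite one-good revenue and an optimal price, then an optimal mechanism exists, and so does an optimal deterministic mechanism.
\end{theorem}

This covers, for instance, any number of independent equal-revenue goods. Finally, we determine how much demand is needed for many goods to restore existence.

\begin{theorem}\label{th:demand}
Let the goods be i.i.d., and let $1\le d_k\le k$ be integers.
\begin{enumerate}
\item[(i)] If $\liminf d_k/k>0$, then for every distribution with finite one-good revenue an optimal $\Gamma_{k,d_k}$-mechanism exists for all large $k$.
\item[(ii)] If $\liminf d_k/k=0$, then there is a distribution with finite one-good revenue and a unique optimal price that has no optimal $\Gamma_{k,d_k}$-mechanism for infinitely many $k$.
\item[(iii)] There is a distribution with finite one-good revenue and a unique optimal price that has no optimal $\Gamma$-mechanism for any $k\ge2$ and any compact $\Gamma\subseteq\Gamma_{k,1}$ that contains the unit vectors $e^1,\dots,e^k$.
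\end{enumerate}
\end{theorem}

Part (iii) covers unit demand and implementation with $k$ options, both deterministic and randomized. Appendix \ref{a:sub} treats subclasses of mechanisms. Appendix \ref{a:ex} shows that Theorem \ref{th:iid} needs identical distributions and that Theorem \ref{th:indep} needs independence.

\section{The Model}

Throughout, $\Gamma$ is compact and $\{e^1,\dots,e^k\}\subseteq\Gamma\subseteq[0,1]^k$.

\subsection{Mechanisms}

A \emph{$\Gamma$-mechanism} $\mu=(q,s,b)$ specifies for each type $x\in\R^k_+$ an allocation $q(x)\in\Gamma$, a payment $s(x)$, and the resulting buyer payoff $b(x)=q(x)\cdot x-s(x)$. These are Borel functions that satisfy, for all $x$ and $z$,
\[
b(x)\ge q(z)\cdot x-s(z),\qquad b(x)\ge0,\qquad s(x)\ge0 .
\]
The first two conditions are incentive compatibility and individual rationality. The third does not affect existence, since a mechanism that violates it is strictly improved by raising all payments by $-s(\mathbf 0)$. It follows that $s(\mathbf 0)=b(\mathbf 0)=0$.

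A \emph{menu} is a compact set of outcomes $(g,p)\in\Gamma\times\R_+$, at least one of which has price $0$. It defines a mechanism in which the buyer takes a best outcome, with ties broken toward the highest price and then lexicographically. A nonnegative linear combination of mechanisms is again a $\Gamma$-mechanism, provided that its allocations lie in $\Gamma$.

\subsection{Revenue}

The revenue of $\mu$ from a random valuation $X$ is $R(\mu):=\E[s(X)]$. Its supremum over $\Gamma$-mechanisms is $\Rev_\Gamma(X)$, and $\mu$ is \emph{optimal} if it attains the supremum. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$, and $M:=\max_iX_i$.

Let $r_i,\rho_i,c_i$ be the quantities $r,\rho,c$ of good $i$. Except in Appendix \ref{a:ex}, \emph{the goods are independent and every $\rho_i$ is finite}. The function $r_i$ is upper semicontinuous, so a good with no optimal price has $c_i=\rho_i>0$. Also, $c_i>0$ implies $\E[X_i]=\infty$.

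\subsection{Buyer Payoff Functions}

The function $b$ is convex, it is nondecreasing and $1$-Lipschitz in each coordinate, and $q(x)$ is a subgradient of $b$ at $x$. We use the following result, which involves no assumption on $X$.

\begin{proposition}[{\cite[Propositions 2--5]{HN26}}]\label{p:compact}
Every sequence of $\Gamma$-mechanisms has a subsequence $\mu_n$ for which there is a $\Gamma$-mechanism $\mu$ with $b_n(x)\to b(x)$ and $\limsup_n s_n(x)\le s(x)$ for all $x\in\R_+^k$.
\end{proposition}

Let $a_i(\mu):=\sup_xq_i(x)$. Since $tq_i(z)-s(z)\le b(t,x_{-i})\le ta_i(\mu)+\sum_{j\ne i}x_j$ for all $z$, we have
\begin{equation}\label{eq:a}
a_i(\mu)=\lim_{t\to\infty}b(t,x_{-i})/t\qquad\text{for every }x_{-i}.
\end{equation}
Hence $a_i$ is linear in $\mu$. In particular, if the goods are i.i.d.\ and $\Gamma=\Gamma_{k,d}$, then averaging $\mu$ over all permutations of the goods gives a \emph{symmetric} $\Gamma$-mechanism with the same revenue and the same $\sum_ia_i$.

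Following \cite{HN17}, we fix $x_{-i}$ and view $\mu$ as a mechanism for good $i$ alone. By convexity there is a measure $\nu$ on $\R_+$, of mass at most $1$ and depending on $x_{-i}$, such that
\begin{equation}\label{eq:nu}
b(t,x_{-i})-b(0,x_{-i})=\int(t-p)^+\,d\nu(p).
\end{equation}
The payment in this one-good mechanism is $\pi_i(x):=x_iq_i(x)-b(x)+b(0,x_{-i})$. Since $q_i(x)\le\nu([0,x_i])$ when $x_i>0$, and $b\ge0$, we have
\begin{equation}\label{eq:pi}
0\le\pi_i(x)\le\int_{[0,x_i]}p\,d\nu(p),\qquad s(x)\le\pi_i(x)+\sum_{j\ne i}x_j .
\end{equation}
Therefore $\E[\pi_i(X)\mid X_{-i}]\le\int r_i\,d\nu\le\rho_i$, and the last inequality is strict if good $i$ has no optimal price. In particular, a single good has an optimal mechanism if and only if it has an optimal price.

\section{Proofs}

We first account for the revenue that escapes to infinite prices (Proposition \ref{p:formula}). This yields the existence results. We then construct the examples (Propositions \ref{p:lower} and \ref{p:sparse}).

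\subsection{Revenue at Infinite Prices}

For a mechanism $\mu$ and a price $P\ge0$, put
\[
\bar R(\mu):=R(\mu)+\sum_ic_i\,(1-a_i(\mu)),\qquad \alpha_i(P):=\sup\{q_i(x):s(x)\le P\}.
\]

\begin{proposition}\label{p:formula}
We have $\Rev_\Gamma(X)=\max_\mu\bar R(\mu)<\infty$, and the maximum is attained. Thus $\mu$ is optimal if and only if it maximizes $\bar R$ and has $a_i(\mu)=1$ whenever $c_i>0$. Moreover, for every $\mu$ and $P\ge0$,
\begin{equation}\label{eq:trunc}
\Rev_\Gamma(X)\ge\E[s(X);s(X)\le P]+\sum_ic_i\,(1-\alpha_i(P)).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Upper bound.} Fix $T>0$ and let $\rho_i(T):=\sup_{t\ge T}r_i(t)$. By \eqref{eq:pi},
\[
\E[\pi_i(X);X_i\ge T\mid X_{-i}]\le\int p\,\Prob[X_i\ge\max\{p,T\}]\,d\nu(p)\le\rho_i(T)\int\min\Big\{\frac pT,1\Big\}d\nu(p).
\]
By \eqref{eq:nu}, the last integral is at most $1-(b(T,X_{-i})-b(0,X_{-i}))/T$. Independence also gives
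\[
\sum_{i\ne j}\E[X_j;X_i\ge\max\{X_j,T\}]\le\sum_{i\ne j}\rho_i\,\E[\min\{1,X_j/T\}]=:\eta(T),
\]
and $\eta(T)\to0$ as $T\to\infty$. Applying \eqref{eq:pi} to a most valuable good $i$, we get
\begin{equation}\label{eq:tail}
\E[s(X);M\ge T]\le\eta(T)+\sum_i\rho_i(T)\Big(1-\E\Big[\frac{b(T,X_{-i})-b(0,X_{-i})}{T}\Big]\Big).
\end{equation}
Since $s(X)\le kT$ when $M<T$, the optimal revenue is finite.

Take $\mu_n$ with $R(\mu_n)\to\Rev_\Gamma(X)$, and pass to a subsequence with a limit $\mu$ as in Proposition \ref{p:compact}. The payments are uniformly bounded on $\{M<T\}$, so Fatou's lemma gives $\limsup_n\E[s_n(X);M<T]\le R(\mu)$. The quotient in \eqref{eq:tail} lies in $[0,1]$, so the right-hand side of \eqref{eq:tail} for $\mu_n$ converges to that for $\mu$. Now let $T\to\infty$. Since $\rho_i(T)\to c_i$, \eqref{eq:a} yields $\Rev_\Gamma(X)\le\bar R(\mu)$.

\emph{Lower bound.} Consider a menu whose prices are at most $P'$ and whose allocations satisfy $g_i\le\alpha<1$. Add the outcome $(e^i,p)$, where $p=(1-\alpha)t-\sqrt t$ and $t$ is large enough that $p>P'$. No payment decreases. A type with $x_i\ge t$ and $\sum_{j\ne i}x_j<\sqrt t$ takes the new outcome, because it gives him at least $\alpha x_i+\sqrt t$, which is more than any old one does. The revenue thus grows by at least
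\[
(p-P')\,\Prob[X_i\ge t]\;\Prob\Big[\sum\nolimits_{j\ne i}X_j<\sqrt t\Big],
\]
whose limsup as $t\to\infty$ is $c_i(1-\alpha)$. The new menu has bounded prices, and the largest allocation of every other good is unchanged. We can therefore treat the goods one after another.

Given $\mu$ and $P$, apply this to the closure of $\{(q(x),s(x)):s(x)\le P\}$. Facing this menu, a type with $s(x)\le P$ pays at least $s(x)$, and so we obtain \eqref{eq:trunc}. Letting $P\to\infty$ gives $\Rev_\Gamma(X)\ge\bar R(\mu)$ for every $\mu$.
\end{proof}

\subsection{The Additive Buyer: Existence}

\begin{proof}[Proof of Theorem \ref{th:indep}]
Let $\mu$ maximize $\bar R$. For each $i$, add to $\mu$ the one-good mechanism that posts an optimal price for good $i$, multiplied by $1-a_i(\mu)$. The sum has allocations in $[0,1]^k$. It is deterministic when $\Gamma=\{0,1\}^k$, since then $a_i(\mu)\in\{0,1\}$. Its revenue is $R(\mu)+\sum_i\rho_i(1-a_i(\mu))\ge\bar R(\mu)$, so it is optimal.
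\end{proof}

For $k$ i.i.d.\ goods and $\Gamma=[0,1]^k$, write $\Rev_k$ for the optimal revenue. Separate selling shows that $\Rev_k\ge k\rho\ge kc$.

\begin{proposition}\label{p:strict}
If $\Rev_k>kc$, then an optimal mechanism for $k$ goods exists. If one exists for $k$ goods, then one exists for $k+1$ goods.
\end{proposition}

\begin{proof}
Let $\mu$ be a symmetric maximizer of $\bar R$, and let $a$ be the common value of the $a_i(\mu)$. Then $R(\mu)-kca=\Rev_k-kc>0$, and so $a>0$. The mechanism $\mu/a$ is feasible, and
\[
\Rev_k-kc\ge\bar R(\mu/a)-kc=(\Rev_k-kc)/a .
\]
Hence $a=1$, and $\mu$ is optimal.

For the second claim we may assume, by the first, that $\Rev_{k+1}=(k+1)c$. Run an optimal $k$-good mechanism on each of the $k+1$ sets of $k$ goods, add the results, and divide by $k$. Each good belongs to $k$ of the sets, so this is feasible. It earns $\frac{k+1}{k}\Rev_k\ge(k+1)c$.
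\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
If $F$ has an optimal price, Theorem \ref{th:indep} applies to every $k$. Assume that it has none. Then $c=\rho>0$, and we choose the unit of money so that $c=\rho=1$.

(i) The mean of $F$ is infinite. By the law of large numbers,\footnote{This use of bundling goes back to \cite{Arm99,BB99}; see \cite{HN17} for infinite means.} the bundle of all goods at price $2k$ sells with probability tending to $1$. Thus $\Rev_k>k$ for large $k$, and (i) follows from Proposition \ref{p:strict}.

(ii) Let $k>\kappa(F)+1$. It suffices to find a bundle price that earns more than $k$. Fix $\kappa'$ with $\kappa(F)<\kappa'<k-1$. For large $t$,
\[
\frac1t-\frac{\kappa'\ln t}{t^2}\le\Prob[X_1\ge t]\le\frac1t ,
\]
and hence $\E[X_1;X_1\le t]=(1+o(1))\ln t$. For a large price $p$, let $\sigma:=\sum_{j\ge2}X_j$, and let $B$ be the event that $X_j\le p/(2k)$ for all $j\ge2$. Then $\Prob[B]=1-O(1/p)$ and $\E[\sigma;B]=(k-1+o(1))\ln p$. On $B$ we have $\sigma<p/2$. Since $(1-z)^{-2}\le1+6z$ for $0\le z\le1/2$, it follows that, on $B$,
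\[
\Prob[X_1\ge p-\sigma\mid X_{-1}]\ge\frac1p+\frac{\sigma}{p^2}-\frac{\kappa'\ln p}{p^2}\Big(1+\frac{6\sigma}{p}\Big).
\]
Therefore, for large $p$,
\[
p\,\Prob[B\text{ and }X_1+\sigma\ge p]\ge1+(k-1-\kappa'+o(1))\frac{\ln p}{p}>1 .
\]
On this event, good $1$ is the only one worth more than $p/2$. The $k$ events obtained by giving each good the role of good $1$ are thus disjoint, and the bundle price $p$ earns more than $k$.

(iii) The virtual value $\varphi$ is nondecreasing, so $\varphi(t)\ge-C$ for large $t$, where $C\ge0$ is a constant. Since $r'=-\varphi f$, we get $c-r(t)\le C\,\Prob[X_1\ge t]\le C/t$ for large $t$. Thus $\kappa(F)=0$, and (ii) applies.
\end{proof}

\subsection{The Additive Buyer: The Lower Bound}

We now show that bundling starts to beat separate selling for $F_\kappa$ as early as any mechanism does. The proof reduces $k$ goods to two, with a weight of $k-1$ on the second one. It then compares the buyer payoff function with its values on an axis, as is done in \cite{HN17} to prove that bundling is optimal for certain pairs of goods.

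\begin{proposition}\label{p:lower}
Let $2\le k\le\kappa+1$. For $k$ i.i.d.\ goods with distribution $F_\kappa$, every $[0,1]^k$-mechanism earns strictly less than $k$.
\end{proposition}

\begin{proof}
Put $D(t):=1+t+\kappa(2+\ln(1+t))$ and $G:=1/D$. The density on $(0,\infty)$ is $f=D'G^2\ge G^2$, and $r(t)=tG(t)$.

\emph{Step 1: two properties of $F_\kappa$.} For $t>0$, the reciprocal $1/r(t)$ is the sum of the reciprocals of
\[
1,\qquad\frac{t}{1+2\kappa},\qquad\frac{t}{\kappa\ln(1+t)}=\frac1\kappa\int_0^1(1+t)^\theta\,d\theta .
\]
These functions are positive, concave, and nondecreasing. The map $z\mapsto(\sum_i1/z_i)^{-1}$ is concave and increasing on the positive orthant, so $r$ is concave and nondecreasing. In terms of $f$, this says that
\begin{equation}\label{eq:shape}
tf(t)\le G(t),\qquad(tf(t))'+f(t)\ge0 .
\end{equation}

Next, define
\[
K(p):=\int_0^\infty G(y)\,G(\max\{y,p-y\})\,dy .
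\]
Since $D$ is concave and positive, it is subadditive. Thus $G(p/2)\le2G(p)$, and for $0\le y\le p$,
\[
G(y)G(p-y)=\frac{G(y)+G(p-y)}{D(y)+D(p-y)}\le G(p)\,\big(G(y)+G(p-y)\big).
\]
Splitting the integral at $p/2$ and using $G^2\le f$, we obtain
\[
K(p)\le G(p)\int_0^pG(y)\,dy+G(p/2)\le G(p)\,(\ln(1+p)+2).
\]
By the definition of $D$, therefore,
\begin{equation}\label{eq:key}
r(p)+\kappa K(p)\le1-G(p)<1\qquad\text{for all }p\ge0 .
\end{equation}

\emph{Step 2: reduction to two goods.} We may assume that $\mu$ is symmetric. Let $A$ be the event that $X_1>X_j$ for all $j\ge2$. Almost surely, either $X=\mathbf 0$ and nothing is paid, or the most valuable good is unique. By symmetry,\footnote{The terms may be separated because $\E[X_2q_2(X);X_1>X_2]\le\E[\min\{X_1,X_2\}]=\int G^2<\infty$.}
\[
R(\mu)/k=\E[s(X);A]=\E[X_1q_1(X)+(k-1)X_2q_2(X)-b(X);A].
\]
Fix the values $z$ of goods $3,\dots,k$ and omit them from the notation for $q$. Put
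\begin{align*}
\beta(t,y)&:=b(t,y,z)-b(0,0,z),\\
W(t,y)&:=tq_1(t,y)+(k-1)\,yq_2(t,y)-\beta(t,y).
\end{align*}
The integrand above is at most $W$, because $b(0,0,z)\ge0$. Moreover, $W\ge0$, by the subgradient inequality and $k-1\ge1$. We may thus enlarge $A$ to $\{X_1>X_2\}$, and it suffices to prove that, for every $z$,
\begin{equation}\label{eq:goal}
\E[W(X_1,X_2);X_1>X_2]<1 .
\end{equation}

Let $h(t):=\beta(t,0)=\int(t-p)^+d\nu(p)$, as in \eqref{eq:nu}. The function $\beta$ is nondecreasing, convex, and symmetric, and $(t,y)$ lies on the segment from $(t+y,0)$ to $(0,t+y)$. Hence
\begin{equation}\label{eq:sandwich}
h(t)\le\beta(t,y)\le h(t+y).
\end{equation}

\emph{Step 3: the more valuable good.} Fix $y\ge0$ and put $v(t):=\beta(t,y)-h(t)$, so that $0\le v\le y$. For almost every $t$,
\[
tq_1(t,y)-\beta(t,y)=(th'(t)-h(t))+(tv'(t)-v(t)).
\]
Integration by parts and \eqref{eq:shape} give
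\[
\int_y^T(tv'-v)f\,dt=\big[tfv\big]_y^T-\int_y^Tv\,\big((tf)'+f\big)\,dt\le yG(T),
\]
and $yG(T)\to0$ as $T\to\infty$. Also, $th'(t)-h(t)=\int_{[0,t]}p\,d\nu(p)\ge0$ almost everywhere, so $\int_y^\infty(th'-h)f\,dt\le\int r\,d\nu$. Averaging over $y$ yields
\begin{equation}\label{eq:first}
\E[X_1q_1(X_1,X_2)-\beta(X_1,X_2);X_1>X_2]\le\int r\,d\nu .
\end{equation}

\emph{Step 4: the less valuable good.} Fix $t>0$ and put $w(y):=h(t+y)-\beta(t,y)$. By \eqref{eq:sandwich} we have $w\ge0$, and $w(0)=0$. Hence
\[
\int_0^tGw'\,dy=G(t)w(t)+\int_0^tfw\,dy\ge0 .
\]
Since $w'(y)=h'(t+y)-q_2(t,y)$ almost everywhere, this and \eqref{eq:shape} give
\[
\int_0^tyf(y)\,q_2(t,y)\,dy\le\int_0^tG(y)\,q_2(t,y)\,dy\le\int_0^tG(y)\,\nu([0,t+y])\,dy .
\]
Multiply by $f(t)$ and integrate over $t$. For given $p$ and $y$, the variable $t$ ranges over $t\ge\max\{y,p-y\}$. The atom at $X_2=0$ contributes nothing, and so
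\begin{equation}\label{eq:second}
\E[X_2q_2(X_1,X_2);X_1>X_2]\le\int K\,d\nu .
\end{equation}

By \eqref{eq:first}, \eqref{eq:second}, and $k-1\le\kappa$, the left-hand side of \eqref{eq:goal} is at most $\int(r+\kappa K)\,d\nu$. This is less than $1$ by \eqref{eq:key}, because $\nu$ has mass at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
For $F_\kappa$ we have $r<1$ and $r(t)\to1$. So $\rho=c=1$, there is no optimal price, and $k\le\Rev_k<\infty$. Hence no mechanism is optimal when $k=1$, and, by Proposition \ref{p:lower}, none is optimal when $2\le k\le\kappa+1$. Since $\kappa(F_\kappa)=\kappa$, Theorem \ref{th:iid} gives existence when $k>\kappa+1$.
\end{proof}

\subsection{Limited Demand}

When demand is limited, dividing a mechanism by $a$, as in Proposition \ref{p:strict}, may be infeasible. We mix it with a suitable second mechanism instead.

\medskip

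\begin{proof}[Proof of Theorem \ref{th:demand}(i)]
If $c=0$, then Proposition \ref{p:formula} gives existence for every $k$. Assume that $c>0$ and normalize $\rho=1$. Then $m_k:=\E[\min\{X_1,k\}]\to\infty$.

We begin with a bound of a standard type (cf.\ \cite{HN17,CDW16}). By \eqref{eq:pi},
\[
s(x)\le\sum_i\pi_i(x)+\sum_jx_j\,\mathbf 1[\,x_i\ge x_j\text{ for some }i\ne j\,].
\]
Given $X_j$, the event in brackets has probability at most $\min\{1,k/X_j\}$. Hence every mechanism satisfies
\begin{equation}\label{eq:ub}
R(\mu)\le k+km_k .
\end{equation}

Let $\mu'$ offer any set of at most $d_k/4$ goods at the price $km_k/2$. Choose $\theta>0$ with $d_k\ge\theta k$ for all large $k$, and $\tau$ with $\Prob[X_1>\tau]\le\theta/8$. With probability tending to $1$, at most $d_k/4$ goods are worth more than $\tau$. Together these goods are worth at least $\sum_i\min\{X_i,k\}-k\tau$. The sum here has mean $km_k$ and variance at most $k\int_0^k2t\,\Prob[X_1>t]\,dt\le2k^2$. By Chebyshev's inequality, $\mu'$ makes a sale with probability tending to $1$. Thus, for large $k$, we have $R(\mu')\ge km_k/3$ and $m_k>15$, and so
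\begin{equation}\label{eq:lb}
4(R(\mu')-kc)>k+km_k .
\end{equation}

Let $\mu$ be a symmetric maximizer of $\bar R$, and suppose that the common value $a$ of the $a_i(\mu)$ is less than $1$. For small $\varepsilon>0$, the mechanism $\mu_\varepsilon:=(1-\varepsilon)\mu+4\varepsilon\mu'$ allocates at most $d_k$ in total, and at most $(1-\varepsilon)a+4\varepsilon\le1$ of each good. It is therefore feasible, and
\[
\bar R(\mu_\varepsilon)-\bar R(\mu)\ge\varepsilon\,\big[\,4(R(\mu')-kc)-(R(\mu)-kca)\,\big]>0
\]
by \eqref{eq:ub} and \eqref{eq:lb}. This contradiction shows that $a=1$, and so $\mu$ is optimal.
\end{proof}

For the examples, take values $1=t_0<t_1<\cdots$ with $t_n\ge1000\,t_{n-1}$. Let $F$ be the distribution on these values with
\begin{equation}\label{eq:sparse}
\Prob[X_1\ge t_n]=\frac{1-2^{-n}}{t_n}\qquad(n\ge1).
\end{equation}
Then $\rho=c=1$, and the unique optimal price is $1$. The idea is that selling probability at level $n$, rather than at an infinite price, loses a fraction $2^{-n}$ of its revenue. Limited demand leaves too little to gain in return.

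\begin{proposition}\label{p:sparse}
Let the $k$ goods be i.i.d.\ as in \eqref{eq:sparse}, and let $\Gamma\subseteq\Gamma_{k,d}$ with $d\ge1$. Suppose that for some $L\ge1$,
\[
d\,t_{L-1}\le\tfrac23k\le t_L,\qquad\text{and}\qquad d\,t_{n-1}/t_n\le1000^{-n}\ \text{ for all }n\ge L.
\]
Then no $\Gamma$-mechanism is optimal.
\end{proposition}

\begin{proof}
Suppose that $\mu$ is optimal. Put
\[
\alpha_{i,n}:=\alpha_i(dt_n),\qquad\bar\alpha_n:=\frac1k\sum_i\alpha_{i,n},\qquad\Delta_n:=\bar\alpha_n-\bar\alpha_{n-1}\ge0 .
\]
By Proposition \ref{p:formula}, every $a_i(\mu)$ equals $1$, and so $\bar\alpha_n\to1$.

\emph{Step 1: the revenue from one level.} Let $x$ be a type in the support whose largest value is $t_n$, where $n\ge1$, and let $S:=\{i:x_i=t_n\}$. Since $s(x)\le dt_n$, we have $q_i(x)\le\alpha_{i,n}$. Thus $q(x)\cdot x\le t_n\sum_{i\in S}\alpha_{i,n}+dt_{n-1}$. Incentive compatibility gives $b(x)\ge t_n\max_{i\in S}\alpha_{i,n-1}-dt_{n-1}$. The sum of $|S|$ nonnegative numbers exceeds their maximum by at most $(|S|-1)/2$ times their sum, and so
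\[
s(x)\le t_n\sum_{i\in S}(\alpha_{i,n}-\alpha_{i,n-1})+2dt_{n-1}+\frac{t_n}{2}\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}\alpha_{i,n-1}.
\]
Now $\Prob[X_i=t_n]\le(1-2^{-n})/t_n$, $\Prob[M=t_n]\le k/t_n$, and $\Prob[X_i=X_j=t_n]\le1/t_n^2$. Therefore
\[
\frac1k\,\E[s(X);M=t_n]\le(1-2^{-n})\Delta_n+\xi_n,\qquad\text{where }\ \xi_n:=\frac{2dt_{n-1}}{t_n}+\frac{k\,\bar\alpha_{n-1}}{2t_n}.
\]
Summing over $n\ge N\ge1$, and writing $\Xi_N:=\sum_{n\ge N}\xi_n$, gives
\begin{equation}\label{eq:levels}
\frac1k\,\E[s(X);M\ge t_N]\le1-\bar\alpha_{N-1}-2^{-N}\Delta_N+\Xi_N .
\end{equation}

\emph{Step 2: two consequences of optimality.} Apply \eqref{eq:trunc} with $P=dt_{N-1}$. It gives
\[
k(1-\bar\alpha_{N-1})\le\E[s(X);s(X)>dt_{N-1}]\le\E[s(X);M\ge t_N].
\]
By \eqref{eq:levels}, then,
\begin{equation}\label{eq:inc}
\Delta_N\le2^N\,\Xi_N\qquad(N\ge1).
\end{equation}
Next, let $u:=\sum_iq_i(\mathbf 0)\le d$. The constant mechanism that gives $q(\mathbf 0)$ for free has $\bar R=k-u$, so $R(\mu)\ge k-u$. All values are at least $1$, and so $b(X)\ge u$. Hence $s(X)\le dt_{L-1}-u$ when $M<t_L$. It follows that $k\le dt_{L-1}+\E[s(X);M\ge t_L]$, and \eqref{eq:levels} gives
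\begin{equation}\label{eq:start}
\bar\alpha_{L-1}\le\tau+\Xi_L,\qquad\text{where }\ \tau:=dt_{L-1}/k\le\tfrac23 .
\end{equation}

\emph{Step 3: the errors are small.} Put $\varepsilon_n:=1000^{-n}$, $\eta_N:=3\sum_{n\ge N}\varepsilon_n$, and $\theta:=k/(2t_L)$. By assumption, $\theta\le3/4$ and $\theta\tau\le\varepsilon_L/2$. For $n>L$ we have $k/(2t_n)\le t_{n-1}/t_n\le\varepsilon_n$, and hence $\xi_n\le3\varepsilon_n$. Thus
\[
\Xi_N\le\eta_N\ \text{ for }N>L,\qquad\Xi_L\le\eta_L+\theta\bar\alpha_{L-1}.
\]
Substituting the second bound in \eqref{eq:start} gives $\bar\alpha_{L-1}\le4(\tau+\eta_L)$, so $\theta\bar\alpha_{L-1}\le2\varepsilon_L+3\eta_L\le4\eta_L$. Consequently $\Xi_N\le5\eta_N\le20\cdot1000^{-N}$ for all $N\ge L$. By \eqref{eq:inc} and \eqref{eq:start},
\[
1=\bar\alpha_{L-1}+\sum_{N\ge L}\Delta_N\le\frac23+40\sum_{N\ge1}500^{-N}=\frac23+\frac{40}{499}<1,
\]
a contradiction.
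\end{proof}

\begin{proof}[Proof of Theorem \ref{th:demand}(ii) and (iii)]
For (iii), take $d=1$ and $t_n=1000^{n^2}$. Given $k\ge2$, let $L$ be the least index with $t_L\ge2k/3$. Then $L\ge1$, and Proposition \ref{p:sparse} applies.

For (ii), choose $k_1<k_2<\cdots$ and $t_1,t_2,\dots$ inductively, so that $d_{k_n}t_{n-1}\le\frac23k_n$ and $t_n=1000^nk_nt_{n-1}$. This is possible because $\liminf d_k/k=0$. For $n\ge L$ we have $d_{k_L}\le k_L\le k_n$. Hence Proposition \ref{p:sparse} applies to $k=k_L$ and $d=d_{k_L}$, for every $L\ge1$.
\end{proof}

\appendix

\section{Appendix: Subclasses of Mechanisms}\label{a:sub}

In this appendix the buyer is additive.

\subsection{Monotonic and Allocation-Monotonic Mechanisms}

A mechanism is \emph{monotonic} if $s$ is nondecreasing, and \emph{allocation monotonic} if $q$ is nondecreasing.

\begin{theorem}
Theorems \ref{th:example} and \ref{th:iid}, and the randomized case of Theorem \ref{th:indep}, remain true when revenue is maximized over either of these two classes. In Theorem \ref{th:iid} the threshold is that of the class in question.
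\end{theorem}

\begin{proof}
By \cite[Propositions 7 and 9]{HN26}, if all the $\mu_n$ in Proposition \ref{p:compact} belong to one of the classes, then the limit $\mu$ can be chosen in that class. This gives the upper bound of Proposition \ref{p:formula} within the class.

Each class contains bundling and separate selling. It is closed under permuting the goods, adding an unsold good, and taking feasible nonnegative combinations. Adding to $\mu$ a separate sale of each good $i$ at a high price, multiplied by $1-a_i(\mu)$, thus shows that $\bar R(\mu)$ is at most the optimal revenue of the class. The proofs of Theorems \ref{th:iid} and \ref{th:indep} use only these operations, and Proposition \ref{p:lower} applies to all mechanisms.
\end{proof}

\subsection{Deterministic Mechanisms}

Averaging is not available for deterministic mechanisms, and we obtain less than Theorem \ref{th:iid}(i).

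\begin{proposition}
For i.i.d.\ goods with finite one-good revenue, an optimal deterministic mechanism exists for infinitely many $k$.
\end{proposition}

\begin{proof}
By Proposition \ref{p:formula} we may assume that $c>0$. Let $V_k$ be the optimal deterministic revenue from $k$ goods, with $V_0=0$. Bundling shows that $V_k/k\to\infty$. Let $\mu$ maximize $\bar R$ for $\Gamma=\{0,1\}^k$, and let $j$ be the number of goods that it ever allocates. Then $R(\mu)+(k-j)c=V_k\ge V_j+(k-j)c$. Fixing the values of the unallocated goods gives $j$-good mechanisms whose revenues average to $R(\mu)\ge V_j$, so one of them is optimal and $R(\mu)=V_j$. Finally, $V_k=V_j+(k-j)c$ forces $j\to\infty$ as $k\to\infty$.
\end{proof}

We do not know whether an optimal deterministic mechanism exists for all large $k$.

\section{Appendix: The Assumptions on the Goods}\label{a:ex}

Let $Z$ be as in \eqref{eq:Z}, and let the buyer be additive.

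\emph{Identical distributions are needed in Theorem \ref{th:iid}.} For $X=(Z,1,\dots,1)$, separate selling approaches the revenue $k$. By \eqref{eq:pi}, every mechanism earns at most $\E[\pi_1(X)]+k-1<k$. So no mechanism is optimal, for any $k$.

\emph{Independence is needed in Theorem \ref{th:indep}.} Let $X$ equal $(1,0)$, $(0,1)$, or $(Z,Z)$, each with probability $1/3$. Both goods have the unique optimal price $1$. Offering each good at $1$ and the pair at $1+p$, where $p>1$, earns $\frac13(2+\frac12+\frac p{1+p})$, which tends to $7/6$.

Now take any mechanism, and let $\alpha:=\max_iq_i(e^i)$. The types $e^1$ and $e^2$ pay at most $\alpha$ each. Write $b(t,t)=\int(t-p)^+d\nu(p)$, where $\nu$ has mass at most $2$. Incentive compatibility and individual rationality give $b(t,t)\ge\alpha(t-1)^+$. Hence
\[
\E[s(Z,Z)]=\int\frac{p}{1+p}\,d\nu(p)=\nu(\R_+)-\int_0^\infty\frac{2\,b(t,t)}{(1+t)^3}\,dt\le2-\frac\alpha2 .
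\]
The inequality is strict: either $\nu(\R_+)<2$, or $b(t,t)>\alpha(t-1)^+$ for large $t$. The revenue is thus less than $\frac13(2\alpha+2-\alpha/2)\le7/6$, and no mechanism is optimal.

\end{document}
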